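\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\underline{\rho}}

\begin{document}

\title{FedPLT Revisited: A Short Convergence Proof for Partial Layer Training via Local Loss Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial layer training lets each client of a federated system update only a fixed part of the model. For their scheme FedPLT, Dabaja and El-Azouzi state a finite-horizon bound on the expected squared distance to the optimum. We prove this bound in three short steps, without a virtual averaged sequence, a client-drift estimate, or smoothness. The proof rests on one consequence of convexity: a masked step cannot lower a client's loss by much. The error constant we obtain is at most half the original one. Two of the original assumptions need care. Read on the whole space, the gradient bound contradicts strong convexity, and the alignment condition excludes every partial mask. We therefore take both in the form in which the original argument applies them, and show by examples that merely restricting either one to the iterates makes the bound false.
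\end{abstract}

\section{Introduction}

Federated learning~\cite{FedAvg} trains a shared model on data that remain with the clients. Many clients cannot afford to update and transmit every parameter. In FedPLT, introduced by Dabaja and El-Azouzi~\cite{FedPLT}, each client therefore trains a fixed set of sub-layers and freezes the others.

The main theorem of that paper~\cite[Theorem~V.2]{FedPLT} bounds the expected squared distance to the optimum after $T$ rounds. The difficulty is that, within a round, different clients evaluate different losses at different points. Their average loss can then fall below the global minimum, so the usual descent term for stochastic gradient descent (SGD) can have the wrong sign. The original argument compares the local models with their average, pays for the comparison through smoothness, and then estimates how far the local models drift.

We bound the offending term directly. At the start of a round all clients hold the same model, so their average loss is at least the global minimum. By convexity, a step of size $\eta$ lowers this average by at most $\eta$ times the mean squared gradient. This is all that is needed.

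\noindent This paper contributes the following.
\begin{itemize}
\item We give a self-contained three-step proof of the finite-horizon bound (Appendix~\ref{app:proof}, Steps~1--3). Its one-round recursion has twice the contraction coefficient and at most half the error constant of the original.
\item We determine how the gradient and alignment assumptions can be read. Taken on all of $\R^d$, the hypotheses of~\cite{FedPLT} are inconsistent, and the theorem holds vacuously. We make no use of this. We work with satisfiable forms of these two assumptions, and give counterexamples to the obvious alternatives.
\item The same steps give the $\mathcal O(1/T)$ rate, a bound that needs no gradient bound, and a bound for the block-wise aggregation that FedPLT uses in practice.
\end{itemize}

\section{Related Work}

The closest arguments belong to two families.

\begin{enumerate}
\item \textbf{Virtual-Sequence Approach:} Stich~\cite{Stich} analyzed local SGD by following the average of the local models at every step and bounding their deviation from it. Li et al.~\cite{Li} extended this to heterogeneous data. Khaled et al.~\cite{Khaled} replaced the gradient bound by a measure of heterogeneity at the optimum. The argument in~\cite{FedPLT} adapts~\cite{Li} to masks, and it is the only earlier argument for the FedPLT bound that we know.

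\item \textbf{Whole-Cycle Approach:} For incremental subgradient methods, Nedi\'c and Bertsekas~\cite{NB} sum the basic distance inequality over a cycle and compare each loss with its value at the start of the cycle. The resulting error is quadratic in the cycle length. McDonald et al.~\cite{McDonald} analyze distributed perceptrons by following each worker through an epoch and applying Jensen's inequality when the models are averaged.
\end{enumerate}

Our proof combines the two devices of the second family, and neither is new. What we add is the observation that they pass through a binary mask and recover the constants of~\cite{FedPLT}. This removes the drift estimate, both uses of Young's inequality, and the regrouping of loss gaps in the original argument. Jensen's inequality does discard the reduction of noise by averaging, which~\cite{Stich,Li,Khaled} retain. The bound of~\cite{FedPLT} does not retain it either.

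Three further points have precedents. Rahimi and Kalogerias~\cite{Rahimi} analyze unmasked FedAvg for convex losses without smoothness. Nguyen et al.~\cite{Nguyen} pointed out that uniformly bounded gradients conflict with strong convexity. Masking is known to leave a residual error in sub-model training~\cite{Shulgin,Deng}, and our first counterexample is a bias of this kind.

\section{Background on Partial Layer Training}

\subsection{Masked Local Updates}

Client $k\in\{1,\dots,K\}$ has a differentiable loss $F_k$ on $\R^d$, a nonzero mask $m_k\in\{0,1\}^d$, and a weight $c_k>0$, with $\sum_kc_k=1$. The global objective is $F=\sum_kc_kF_k$, and $W^*$ is its minimizer. The initial model $W^0$ and the step sizes $\eta^t>0$ are deterministic.

In round $t$, client $k$ starts from $W_k^{t,0}=W^t$ and computes
\[
W_k^{t,s+1}=W_k^{t,s}-\eta^t\,m_k\odot g_k^{t,s},\qquad 0\le s<\tau .
\]
Here $\odot$ is the coordinate-wise product, and $g_k^{t,s}$ is a stochastic gradient of $F_k$ at $W_k^{t,s}$ from a fresh mini-batch.

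\subsection{Aggregation}

The convergence analysis of~\cite{FedPLT} adds the masked updates with weights $c_k$. Since frozen coordinates do not move, this is the rule
\begin{equation}\label{eq:agg}
W^{t+1}=\sum_kc_kW_k^{t,\tau},
\end{equation}
which we use unless stated otherwise. The implemented algorithm averages coordinate $i$ only over the clients that train it:
\begin{equation}\label{eq:block}
W_i^{t+1}=\frac1{\pi_i}\sum_kc_km_{k,i}W_{k,i}^{t,\tau},
\qquad \pi_i:=\sum_kc_km_{k,i}.
\end{equation}

\section{Convergence Analysis}

The six assumptions of~\cite{FedPLT} are the following.

\begin{itemize}
\item \textbf{Assumption 1 (Smoothness):} Every $\nabla F_k$ is $L$-Lipschitz.
\item \textbf{Assumption 2 (Strong Convexity):} Every $F_k$ is $\mu$-strongly convex, with $\mu>0$.
\item \textbf{Assumption 3 (Unbiasedness):} Given the past, $g_k^{t,s}$ has mean $\nabla F_k(W_k^{t,s})$.
\item \textbf{Assumption 4 (Variance):} Given the past, the mean of $\|g_k^{t,s}-\nabla F_k(W_k^{t,s})\|^2$ is at most $\sigma^2$.
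\item \textbf{Assumption 5 (Global Gradient):} $\|\nabla F(W)\|\le G$.
\item \textbf{Assumption 6 (Alignment):} Where defined, the ratios
\[
\rho_k(W):=\frac{\langle m_k\odot\nabla F_k(W),\,W-W^*\rangle}{\langle\nabla F_k(W),\,W-W^*\rangle}
\]
are positive, with a lower bound $\rr>0$ along the iterates.
\end{itemize}

If imposed for all $W$, Assumption~5 contradicts Assumption~2, and Assumption~6 forces every client to train every coordinate (Appendix~\ref{app:assumptions}). The argument in~\cite[Appendix~B]{FedPLT} applies them differently. Its Step~4.6 bounds the \emph{local} stochastic gradients along the run, and its Step~4.2 uses the alignment bound with the denominator cleared. To state these forms, define the averaged denominator and numerator
\begin{align*}
a^{t,s}&:=\sum_kc_k\,\E\langle\nabla F_k(W_k^{t,s}),\,W_k^{t,s}-W^*\rangle,\\
b^{t,s}&:=\sum_kc_k\,\E\langle m_k\odot\nabla F_k(W_k^{t,s}),\,W_k^{t,s}-W^*\rangle .
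\end{align*}
The next two conditions concern the rounds $t$ under consideration and all $0\le s<\tau$.

\begin{itemize}
\item \textbf{Assumption 5$'$ (Local Gradients Along the Run):} $\E\|g_k^{t,s}\|^2\le G^2+\sigma^2$ for every $k$.
\item \textbf{Assumption 6$'$ (Alignment on Average):} There is $\rr>0$ with $b^{t,s}\ge\rr\,a^{t,s}$. If some $a^{t,s}$ is negative, then also $\rr\le1$.
\end{itemize}

Assumption~6$'$, including its last clause, follows from Assumption~6 imposed for all $W$. It also follows from Assumption~6 along the iterates when the denominators there are positive. It can hold for any masks that together cover all coordinates. Appendix~\ref{app:assumptions} verifies these facts.

As in~\cite{FedPLT}, set $D^t:=\E\|W^t-W^*\|^2$, $z:=\mu\rr$, and
\[
B:=2\tau^2(G^2+\sigma^2)\Gamma+2L\nu\Lambda+\sigma^2\Gamma .
\]
Here $\Lambda:=F(W^*)-\sum_kc_k\min F_k\ge0$, and $\nu$ is a constant of which we use only that $0<\nu\le2+\rr$. The masking constant $\Gamma=\sum_kc_k\min(1,\|m_k\|_0)$ equals $1$. Our own constants are
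\[
B_0:=\tau^2(G^2+\sigma^2),\qquad B_1:=2\tau^2L\Lambda+\tau\sigma^2 .
\]

\begin{proposition}[One-round recursion]\label{prop:round}
Let Assumptions~2, 3 and~6$'$ hold.

(i) Under Assumption~5$'$, for every $\eta^t>0$,
\[
D^{t+1}\le(1-2z\eta^t)D^t+(\eta^t)^2B_0 .
\]

(ii) Under Assumptions~1 and~4, if $2L\eta^t\le\rr$, then
\[
D^{t+1}\le(1-z\eta^t)D^t+(\eta^t)^2B_1 .
\]
\end{proposition}

Part~(i) replaces the original argument. Part~(ii) is a supplement that assumes no gradient bound, and it allows $G$ to keep its meaning as a bound on the global gradient. Its step-size condition is also imposed in~\cite[Appendix~B, Step~4.4]{FedPLT}. Unrolling either part gives the main theorem.

\begin{theorem}[Finite-horizon bound]\label{thm:main}
Let Assumptions~2, 3 and~6$'$ hold, and let $z\eta^t\le1$ for all $t$. Suppose that either

(i) Assumption~5$'$ holds, or

(ii) Assumptions~1 and~4 hold, $2L\eta^t\le\rr$ for all $t$, and Assumption~5 holds on the ball $\|W-W^*\|\le\sqrt{L\Lambda}/\mu$.

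\noindent Then, for every $T\ge1$,
\begin{multline}\label{eq:main}
D^T\le\Big(\prod_{t=0}^{T-1}(1-z\eta^t)\Big)D^0\\
+B\sum_{t=0}^{T-1}(\eta^t)^2\prod_{s=t+1}^{T-1}(1-z\eta^s).
\end{multline}
Moreover, $B$ may be replaced by $B_0\le B/2$ in case~(i), and by $B_1\le B$ in case~(ii).
\end{theorem}

Inequality~\eqref{eq:main} is the bound of~\cite[Theorem~V.2]{FedPLT}. The condition $z\eta^t\le1$ is implicit there and cannot be dropped: for $B>0$, $D^0=0$, $T=2$ and $(\eta^0,\eta^1)=(3/z,2/z)$, the right-hand side is negative. Both schedules studied in~\cite{FedPLT} satisfy it.

\begin{corollary}[Constant and decaying step sizes]\label{cor:rates}
Let Assumptions~2, 3, 5$'$ and~6$'$ hold, and let $T\ge1$. If $\eta^t=\eta\le1/z$, then
\[
D^T\le(1-z\eta)^TD^0+\frac{\eta B_0}{z}.
\]
If $\eta^t=1/(z(t+1))$, then $D^T\le B_0/(z^2T)$.
\end{corollary}

The second rate uses the factor $2$ in Proposition~\ref{prop:round}(i). For this schedule the right-hand side of~\eqref{eq:main} equals $B(1+\frac12+\dots+\frac1T)/(z^2T)$. Thus the rate $\mathcal O(1/T)$ stated in~\cite[Corollary~V.4]{FedPLT} holds, although it does not follow from the recursion given there.

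\begin{corollary}[Block-wise aggregation]\label{cor:block}
Suppose that all $\pi_i>0$ and that the server uses~\eqref{eq:block}. Then the three preceding results hold with $D^t$ replaced by
\[
D_\pi^t:=\sum_i\pi_i\,\E(W_i^t-W_i^*)^2,
\]
which satisfies $(\min_i\pi_i)D^t\le D_\pi^t\le D^t$.
\end{corollary}

Finally, one might hope to keep the wording of Assumptions~5 and~6 and simply restrict them to the iterates. Neither restriction suffices.

\begin{proposition}[Two readings that fail]\label{prop:false}
Under Assumptions~1--4, and with arbitrarily small step sizes, \eqref{eq:main} can fail in each of the following situations.

(a) Assumption~5$'$ holds, and Assumptions~5 and~6 hold along the iterates, with any prescribed $\rr>0$.

(b) All masks are full, so that Assumptions~6 and~6$'$ hold, and Assumption~5 holds at all local and global iterates.
\end{proposition}

Proposition~\ref{prop:false} is proved in Appendix~\ref{app:assumptions}. The convergence results are proved in Appendix~\ref{app:proof}, which can be read independently.

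\section{Conclusion}

The convergence bound for FedPLT follows from two scalar recursions, one for the mean squared distance of the local models to the optimum and one for their mean loss. Neither requires comparing the clients' models with each other. The alignment condition remains a substantive hypothesis, since fixed masks can hold the algorithm at a wrong point even when every alignment ratio along the run is positive.

\appendices
\onecolumn

\section{Interpretation of the Gradient and Alignment Assumptions}
\label{app:assumptions}

\subsection{The Assumptions on the Whole Space}

Assumption~2 gives $\|\nabla F(W)\|\ge\mu\|W-W^*\|$, so Assumption~5 cannot hold on all of $\R^d$; compare~\cite{Nguyen}.

Next suppose that $m_{k,i}=0$, and consider the points $W^*\pm\varepsilon e_i$, where $e_i$ is the $i$th unit vector. The numerator of $\rho_k$ vanishes at both. By strong convexity, the two denominators have sum at least $2\mu\varepsilon^2$, so one of the ratios is defined and equals zero. Hence Assumption~6, imposed for all $W$, forces all masks to be full. Then $\rr=1$ and $b^{t,s}=a^{t,s}$, so Assumption~6$'$ holds.

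\subsection{When Assumptions 5$'$ and 6$'$ Hold}

Over a finite horizon, Assumptions~1 and~4 make all second moments finite, so Assumption~5$'$ is a choice of $G$. If the ratios along the iterates are at least $\rr$ and have positive denominators, then clearing denominators and averaging gives Assumption~6$'$ with all $a^{t,s}\ge0$.

For an example with partial masks, let $F_k(W)=\frac12\sum_ih_{k,i}W_i^2$ with $h_{k,i}\in[\mu,L]$. Take any masks with $\pi_{\min}:=\min_i\pi_i>0$, any noise satisfying Assumptions~3 and~4, and $\eta^t\le1/(4\tau L)$. Given $W^t$, a trained coordinate $W_{k,i}^{t,s}$ has mean $(1-\eta^th_{k,i})^sW_i^t$, and hence second moment at least $\frac12(W_i^t)^2$. A frozen coordinate equals $W_i^t$. Therefore
\[
b^{t,s}\ge\tfrac12\mu\pi_{\min}D^t,\qquad 0\le a^{t,s}-b^{t,s}\le LD^t,
\]
and Assumption~6$'$ holds with $\rr=\mu\pi_{\min}/(\mu\pi_{\min}+2L)$.

\subsection{Proof of Proposition~\ref{prop:false}}

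Both examples have $d=2$, equal weights, and exact gradients.

\medskip\noindent\textbf{Part (a).}
Fix $\beta>0$. Let $K=4$, $\tau=1$, $W^0=(1,1)$ and $F_k(W)=\frac12\|W-W^0+v_k\|^2$, where
\[
v_1=(\beta,\,5-\beta),\qquad v_2=(-\beta,\,\beta-1),\qquad v_3=(5-\beta,\,\beta),\qquad v_4=(\beta-1,\,-\beta).
\]
Take $m_1=m_2=(1,0)$ and $m_3=m_4=(0,1)$. The $v_k$ have mean $(1,1)$, so $W^*=0$. The masked gradients $m_k\odot v_k$ at $W^0$ sum to zero. Hence $W^t=W^0$ and $D^t=2$ for all $t$, under either aggregation rule.

Every gradient is evaluated at $W^0$. There the four numerators are $\beta,-\beta,\beta,-\beta$ and the denominators are $5,-1,5,-1$, so $\rr=\beta/5$. For constant steps $\eta\le1$, a single $G$ bounds all local and global gradients at all iterates, so $B$ stays bounded as $\eta\to0$. For small $\eta$, the right-hand side of~\eqref{eq:main} therefore tends to $\eta B/z<2$ as $T\to\infty$.

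The example isolates what Step~4.2 of~\cite[Appendix~B]{FedPLT} requires. That step replaces $\rho_k$ by $\rr$ in front of a factor that can be negative, which a lower bound on the ratio alone does not justify.

\medskip\noindent\textbf{Part (b).}
Take two clients with full masks and
\[
F_\pm(u,w)=\tfrac12(u\pm3w)^2+\tfrac12w^2\pm u,\qquad\text{so that}\qquad F(u,w)=\tfrac12u^2+5w^2 .
\]
Run one round from $W^0=W^*=0$ with $\tau=N^2$ and $\eta=N^{-3}$, where $N\to\infty$. The local iterates are $(\mp u_s,w_s)$, where
\[
u_{s+1}=u_s+\eta(1-u_s+3w_s),\qquad w_{s+1}=w_s+\eta(3u_s-10w_s).
\]
Since $\eta\tau=1/N$, we have $u_s,w_s=\mathcal O(1/N)$ uniformly for $s\le\tau$. Substituting this into the recursions gives $u_s=\eta s+\mathcal O(N^{-2})$ and $w_s=\mathcal O(N^{-2})$. Substituting again gives $w_\tau=\frac32N^{-2}+\mathcal O(N^{-3})$. Since $W^1=(0,w_\tau)$ and $\nabla F=(u,10w)$, Assumption~5 holds at all iterates with $G=(1+o(1))/N$. Thus
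\[
D^1=\big(\tfrac94+o(1)\big)N^{-4},\qquad\text{whereas}\qquad
\eta^2B=2\eta^2\tau^2G^2+\mathcal O(\eta^2)=(2+o(1))N^{-4}.
\]
For large $N$ this contradicts~\eqref{eq:main} with $T=1$.\hfill$\square$

\section{Convergence Proof}
\label{app:proof}

\subsection{Proof of Proposition~\ref{prop:round}(i) and Theorem~\ref{thm:main}(i)}

Fix a round $t$ and write $\eta=\eta^t$, $a_s=a^{t,s}$, $b_s=b^{t,s}$. Let the index $k$ be random with law $(c_k)$, independent of the run, so that $\E$ also averages over clients. Put $Y_s:=W_k^{t,s}$ and
\[
V_s:=\E\|Y_s-W^*\|^2,\qquad
\Delta_s:=\E[F_k(Y_s)-F_k(W^*)],\qquad
p_s:=\E\|m_k\odot\nabla F_k(Y_s)\|^2,\qquad
q_s:=\E\|m_k\odot g_k^{t,s}\|^2 .
\]
These quantities are finite.\footnote{Under Assumptions~3 and~5$'$, or under Assumptions~1 and~4, induction shows that $Y_s$, $\nabla F_k(Y_s)$ and $g_k^{t,s}$ are square integrable. By convexity, $F_k(Y_s)-F_k(W^*)$ lies between $\langle\nabla F_k(W^*),Y_s-W^*\rangle$ and $\langle\nabla F_k(Y_s),Y_s-W^*\rangle$.}

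\medskip\noindent\textit{Step 1: Tracking the Distance.}
We have $V_0=D^t$, and $D^{t+1}\le V_\tau$ by~\eqref{eq:agg} and Jensen's inequality. Expanding the square and using Assumption~3 gives $V_{s+1}=V_s-2\eta b_s+\eta^2q_s$. By Assumption~6$'$,
\begin{equation}\label{eq:dist}
D^{t+1}-D^t\le V_\tau-V_0\le\sum_{s=0}^{\tau-1}\big(\eta^2q_s-2\eta\rr\,a_s\big).
\end{equation}

\medskip\noindent\textit{Step 2: Tracking the Loss.}
Convexity gives $F_k(Y_{s+1})\ge F_k(Y_s)-\eta\langle\nabla F_k(Y_s),m_k\odot g_k^{t,s}\rangle$. A binary mask satisfies $\langle v,m_k\odot v\rangle=\|m_k\odot v\|^2$, so taking expectations yields
\begin{equation}\label{eq:loss}
\Delta_{s+1}\ge\Delta_s-\eta p_s .
\end{equation}
Since $Y_0=W^t$ is independent of $k$, we have $\Delta_0=\E[F(W^t)-F(W^*)]$. Strong convexity of $F$ and of the $F_k$ now gives
\begin{equation}\label{eq:sc}
\Delta_0\ge\tfrac\mu2D^t,\qquad a_s\ge\Delta_s+\tfrac\mu2V_s,\qquad\text{and in particular}\qquad a_0\ge\mu D^t .
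\end{equation}

\medskip\noindent\textit{Step 3: Summing over the Round.}
Let $M:=G^2+\sigma^2$. Assumptions~3 and~5$'$ give $p_s\le q_s\le M$. By~\eqref{eq:loss} and~\eqref{eq:sc}, $a_s\ge\Delta_s\ge-s\eta M$. Since $a_s\ge0$ or $\rr\le1$, also $\rr\,a_s\ge-s\eta M$. We use this in~\eqref{eq:dist} for $s\ge1$, and $\rr\,a_0\ge zD^t$ for $s=0$:
\[
D^{t+1}\le(1-2z\eta)D^t+\eta^2M\sum_{s=0}^{\tau-1}(2s+1)=(1-2z\eta)D^t+\eta^2\tau^2M .
\]
This is Proposition~\ref{prop:round}(i). In particular, $D^{t+1}\le(1-z\eta^t)D^t+(\eta^t)^2B_0$. The factors $1-z\eta^t$ are nonnegative, so induction on $T$ gives~\eqref{eq:main} with $B_0$ in place of $B$. Since $B_0\le B/2$, Theorem~\ref{thm:main}(i) follows.\hfill$\square$

\medskip\noindent\textbf{Remark.}
Apart from Assumption~6$'$, the proof uses $a_s$ only through~\eqref{eq:sc}. One may therefore replace $a_s$ in that assumption by $\Delta_s+\frac\mu2V_s$. The resulting inequality is the average of the one that ends Part~2 of Step~4.2 in~\cite[Appendix~B]{FedPLT}. One may also relax $\rr\le1$ to $\rr\le2$, in which case Step~3 gives the constant $(2\tau^2-\tau)M\le B$.

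\subsection{Proof of Proposition~\ref{prop:round}(ii) and Theorem~\ref{thm:main}(ii)}

Steps~1 and~2 did not use the gradient bound. By Assumption~1, a gradient step of size $1/L$ lowers $F_k$ by at least $\|\nabla F_k\|^2/(2L)$, so $\|\nabla F_k\|^2\le2L(F_k-\min F_k)$. Hence $p_s\le2L(\Delta_s+\Lambda)$. Assumptions~3 and~4 give $q_s\le p_s+\sigma^2$. Since $\Delta_s\le a_s$, the $s$th summand in~\eqref{eq:dist} is at most
\[
\eta^2(2L\Lambda+\sigma^2)+R_s,\qquad R_s:=-2\eta(\rr-\eta L)\,a_s .
\]
As $\rr-\eta L\ge\rr/2$, we have $R_0\le-z\eta D^t$, and $R_s\le0$ whenever $a_s\ge0$.

If $a_s<0$, then $2\eta L\le\rr\le1$. By~\eqref{eq:loss}, $\Delta_{j+1}\ge(1-2\eta L)\Delta_j-2\eta L\Lambda$ for all $j<\tau$. Induction from $\Delta_0\ge0$ gives $a_s\ge\Delta_s\ge-2s\eta L\Lambda$, and so $R_s\le4s\eta^2L\Lambda$. Summing over $s$ proves Proposition~\ref{prop:round}(ii), and unrolling gives~\eqref{eq:main} with $B_1$.

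On the boundary of the ball in Theorem~\ref{thm:main}(ii), $G\ge\|\nabla F(W)\|\ge\mu\|W-W^*\|=\sqrt{L\Lambda}$. Therefore $B_1\le2\tau^2G^2+\tau\sigma^2\le B$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rates}}

For a constant step size, sum the geometric series in~\eqref{eq:main} with $B_0$. For the decaying step size, put $C:=B_0/z^2$. Proposition~\ref{prop:round}(i) becomes
\[
D^{t+1}\le\frac{t-1}{t+1}D^t+\frac{C}{(t+1)^2}.
\]
At $t=0$ this gives $D^1\le C$. If $t\ge1$ and $D^t\le C/t$, then $D^{t+1}\le\frac{C}{t+1}\big(1-\frac1t+\frac1{t+1}\big)\le\frac{C}{t+1}$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:block}}

Translate so that $W^*=0$. Apply Jensen's inequality to~\eqref{eq:block}, and recall that a frozen coordinate keeps the value $W_i^t$:
\[
\pi_i(W_i^{t+1})^2\le\sum_kc_km_{k,i}(W_{k,i}^{t,\tau})^2=\sum_kc_k(W_{k,i}^{t,\tau})^2-(1-\pi_i)(W_i^t)^2 .
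\]
Summing over $i$ and taking expectations gives $D_\pi^{t+1}-D_\pi^t\le V_\tau-V_0$. Our bounds on $V_\tau-V_0$, namely $-2z\eta D^t+\eta^2B_0$ and $-z\eta D^t+\eta^2B_1$, do not depend on the aggregation rule. Since $D^t\ge D_\pi^t$, both recursions hold for $D_\pi^t$, and so do their consequences.\hfill$\square$

\begin{thebibliography}{11}

\bibitem{FedAvg}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{FedPLT}
A.~Dabaja and R.~El-Azouzi, ``FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training,'' arXiv:2605.02337, 2026.

\bibitem{Stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019, arXiv:1805.09767.

\bibitem{Li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020, arXiv:1907.02189.

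\bibitem{Khaled}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``Tighter theory for local SGD on identical and heterogeneous data,'' in \emph{Proc. AISTATS}, 2020, arXiv:1909.04746.

\bibitem{NB}
A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, vol.~12, no.~1, pp.~109--138, 2001.

\bibitem{McDonald}
R.~McDonald, K.~Hall, and G.~Mann, ``Distributed training strategies for the structured perceptron,'' in \emph{Proc. NAACL-HLT}, 2010.

\bibitem{Rahimi}
H.~Rahimi and D.~Kalogerias, ``FedeRage: Provably convergent agnostic federated learning under general client drift,'' arXiv:2609.21057, 2026.

\bibitem{Nguyen}
L.~M. Nguyen, P.~H. Nguyen, M.~van Dijk, P.~Richt\'arik, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' in \emph{Proc. ICML}, 2018, arXiv:1802.03801.

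\bibitem{Shulgin}
E.~Shulgin and P.~Richt\'arik, ``Towards a better theoretical understanding of independent subnetwork training,'' arXiv:2306.16484, 2023.

\bibitem{Deng}
Y.~Deng, F.~Qiao, and M.~Mahdavi, ``On the convergence and stability of distributed sub-model training,'' arXiv:2511.06132, 2025.

\end{thebibliography}

\end{document}
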